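\documentclass[12pt]{article}
\usepackage[a4paper,margin=3.1cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\M}{\mathbb M}
\newcommand{\So}{\mathbb S}
\newcommand{\Ao}{\mathbf A}
\newcommand{\Bo}{\mathbf B}
\newcommand{\No}{\mathbf N}
\newcommand{\Po}{\mathbf P}
\newcommand{\Ro}{\mathbf R}
\newcommand{\To}{\mathbf T}
\newcommand{\Uo}{\mathbf U}
\newcommand{\Oh}{\mathcal O}
\newcommand{\al}{\alpha}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Three vectors suffice: A short convergence proof for regularizing networks}
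\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularizing networks (RegNets) post-process a classical regularization $\Bo_\al$ with a neural network that depends on $\al$. Schwab, Antholzer and Haltmeier proved that RegNets form a convergent regularization method, and they obtained convergence rates. We derive both results from one identity, which shows that the reconstruction error is small whenever three explicit vectors are close to each other. Convergence holds because the three vectors have the same limit. The rate holds because its hypotheses join the vectors in a one-line chain. The rate theorem needs the usual normalization $\norm{\Bo_\al}=\Oh(\al^{-1/2})$, which the original statement leaves implicit, and we show that it fails otherwise. The same chain gives an explicit description of the source sets.
\end{abstract}

\section{Introduction}

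We consider the recovery of an unknown $x\in\X$ from data $y\in\Y$ with
\begin{equation}\label{eq:ip}
\norm{y-\Ao x}\le\delta .
\end{equation}
Here $\X$ and $\Y$ are Hilbert spaces, $\Ao\colon\X\to\Y$ is linear and bounded, and $\delta$ is the noise level. A classical regularization $(\Bo_\al)_{\al>0}$ stably recovers the component of $x$ orthogonal to $\ker(\Ao)$. To supply what it misses, Schwab, Antholzer and Haltmeier \cite{regnet} introduced the RegNets
\begin{equation}\label{eq:regnet}
\Ro_\al\coloneqq(\Id+\No_\al)\circ\Bo_\al ,
\end{equation}
where $\No_\al\colon\X\to\X$ is a trained network, written $\No_{\theta(\al)}$ in their paper. Their main theorem \cite[Theorem~3.2]{regnet} states that \eqref{eq:regnet} is a convergent regularization method. Its quantitative form \cite[Theorem~3.6]{regnet} gives the rate $\delta^{2\mu/(2\mu+1)}$ when a certain distance function decays.

\subsection*{Proposed proof}

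We prove both theorems by comparing the three vectors
\begin{equation}\label{eq:uvw}
u\coloneqq\Bo_\al y,\qquad v\coloneqq\Bo_\al\Ao x,\qquad w\coloneqq x-\No_\al(v).
\end{equation}
The first two are the classical reconstructions from noisy and from exact data. The third is the part of $x$ that the network leaves to the classical method. The error of the RegNet is at most a constant times the diameter of $\{u,v,w\}$, and the hypotheses of both theorems can be read directly as statements about these vectors. Consequently the convergence theorem needs no further splitting of the error and no condition on $\delta\norm{\Bo_\al}$, and the rate theorem needs no separate error lemma. We use no result of \cite{regnet}. The only external tool is the spectral theorem.

\subsection*{Outline}

Section~\ref{sec:back} fixes the definitions and discusses earlier proofs. The two theorems are proved in Section~\ref{sec:main}. Section~\ref{sec:special}, on which those proofs do not depend, determines the source sets and evaluates them in examples. Section~\ref{sec:concl} sums up.

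\section{Some background}\label{sec:back}

The notions below are those of \cite{regnet}. For the classical theory we refer to \cite{ehn}.

\subsection{Classical regularization}

\begin{definition}[Regularization method]\label{def:reg}
Continuous maps $\Ro_\al\colon\Y\to\X$, $\al>0$, together with a parameter choice $\al^\star\colon(0,\infty)\times\Y\to(0,\infty)$, form a regularization method with admissible set $\M\subseteq\X$ if, for each $x\in\M$,
\[
\al^\star(\delta,y)\to0\quad\text{and}\quad\Ro_{\al^\star(\delta,y)}(y)\to x\qquad\text{as }\delta\to0,
\]
uniformly over all $y$ satisfying \eqref{eq:ip}.
\end{definition}

Equivalently, both limits hold along every sequence $(\delta_k,y_k)$ with $\delta_k\to0$ and $\norm{y_k-\Ao x}\le\delta_k$.

\begin{definition}[Filter and qualification]
A regularizing filter is a family of bounded, piecewise continuous functions $g_\al\colon[0,\norm{\Ao}^2]\to\mathbb R$ such that
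\[
K\coloneqq\sup_{\al,\lambda}|\lambda g_\al(\lambda)|<\infty
\qquad\text{and}\qquad
\lim_{\al\to0}\lambda g_\al(\lambda)=1\quad\text{for }\lambda>0 .
\]
It has qualification at least $\mu>0$ if there is $C>0$ with $\lambda^\nu|1-\lambda g_\al(\lambda)|\le C\al^\nu$ for all $\al$, all $\lambda$ and all $\nu\in(0,\mu]$.
\end{definition}

We fix a regularizing filter and numbers $\rho,\mu>0$, and put
\[
\Bo_\al\coloneqq g_\al(\Ao^*\Ao)\Ao^*,\qquad
\To_\al\coloneqq\Bo_\al\Ao,\qquad
\So\coloneqq\{(\Ao^*\Ao)^\mu\omega \mid \norm{\omega}\le\rho\}.
\]
The spectral theorem turns the three scalar conditions into
\begin{align}
\norm{\To_\al}&\le K, \label{eq:bdd}\\
\lim_{\al\to0}\To_\al z&=z &&\text{for } z\in\ker(\Ao)^\perp, \label{eq:lim}\\
\norm{\To_\al s-s}&\le C\rho\al^\mu &&\text{for } s\in\So,\text{ if the qualification is at least }\mu. \label{eq:qual}
\end{align}
Indeed, \eqref{eq:bdd} and \eqref{eq:qual} are instances of $\norm{f(\Ao^*\Ao)}\le\sup|f|$. For \eqref{eq:lim}, apply dominated convergence to $\norm{z-\To_\al z}^2=\int|1-\lambda g_\al(\lambda)|^2\,dm_z(\lambda)$, where the spectral measure $m_z$ of $z$ has no mass at $0$.

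We call $\al^\star$ \emph{admissible} if it makes $(\Bo_\al)_{\al>0}$ a regularization method with admissible set $\ker(\Ao)^\perp$. This set is the range of the Moore--Penrose inverse $\Ao^+$. Admissible choices exist: by \eqref{eq:lim}, it is enough to let $\al^\star=\al^\star(\delta)$ tend to zero so slowly that $\delta\norm{\Bo_{\al^\star}}\to0$.

\subsection{Null space networks}

\begin{definition}[Null space network]
A null space network is a map $\Id+\No$, where $\No\colon\X\to\X$ is Lipschitz continuous and takes values in $\ker(\Ao)$.
\end{definition}

We fix such a network and put
\[
\M\coloneqq\{z+\No(z)\mid z\in\ker(\Ao)^\perp\}.
\]
For $x=z+\No(z)\in\M$ we have $\Ao x=\Ao z$, and hence $\To_\al x=\To_\al z$.

\subsection{Related work}

The case of a fixed network $\No_\al=\No$ was treated in \cite{nullspace}, and extensions of that case appear in \cite{hn,hh}. The definitions and the two theorems of Section~\ref{sec:main} are due to \cite{regnet}, whose distance function is modelled on \cite{hy}. The convergence proof in \cite{regnet} splits the error twice and uses $\delta\norm{\Bo_\al}\to0$. The rate is then deduced from a further error lemma.

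The shortest earlier convergence proof that we know is that of Boink, Haltmeier, Holman and Schwab \cite[Theorem~2.5]{boink}, which is set in the nonlinear case and already avoids $\norm{\Bo_\al}$. It splits the error at the exact data, takes suprema over the data, and splits one term again. Their rate theorem \cite[Theorem~3.4]{boink} has other hypotheses and its own, longer proof. For data-proximal networks, uniform Lipschitz bounds are replaced by calmness in \cite{fgh}.

From \cite{regnet,boink} we take the idea of comparing the network at noisy and at exact data through the Lipschitz bound. Our simplification is to organize both proofs around \eqref{eq:uvw}; it introduces no new analytic tool. For convergence alone the saving over \cite{boink} is small, since that proof is already short. The larger saving is that the rate theorem now takes only one more line of computation.

\section{Convergence and convergence rates}\label{sec:main}

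Throughout, $\Ro_\al$ is given by \eqref{eq:regnet}, and the maps $\No_\al$ have a common Lipschitz constant $L$. By \eqref{eq:uvw},
\[
\Ro_\al(y)-x=(u-w)+\bigl(\No_\al(u)-\No_\al(v)\bigr),
\]
and therefore
\begin{equation}\label{eq:key}
\norm{\Ro_\al(y)-x}\le\norm{u-w}+L\norm{u-v}.
\end{equation}

\subsection{Convergence}

\begin{definition}[Adapted networks]
The family $(\No_\al)_{\al>0}$ of $L$-Lipschitz maps is adapted if $\No_\al(\To_\al z)\to\No(z)$ as $\al\to0$, for every $z\in\ker(\Ao)^\perp$.
\end{definition}

\begin{theorem}[Convergence of RegNets]\label{thm:conv}
If $(\No_\al)_{\al>0}$ is adapted, then $(\Ro_\al)_{\al>0}$, with any admissible parameter choice $\al^\star$, is a regularization method with admissible set $\M$.
\end{theorem}

\begin{proof}
Each $\Ro_\al$ is continuous. Let $x=z+\No(z)\in\M$, let $(\delta,y)$ run through a sequence satisfying \eqref{eq:ip} with $\delta\to0$, and put $\al=\al^\star(\delta,y)$. Since $\Ao x=\Ao z$, admissibility gives $\al\to0$ and $u\to z$. Then $v\to z$ by \eqref{eq:lim}, and $w\to x-\No(z)=z$ by adaptedness. So the right side of \eqref{eq:key} tends to zero.
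\end{proof}

\subsection{Convergence rates}

\begin{definition}[Distance function]
For $x\in\X$ and $\al>0$ let
\[
d_\al(x;\rho,\mu)\coloneqq\inf_{\norm{\omega}\le\rho}\norm{x-\No_\al(\Bo_\al\Ao x)-(\Ao^*\Ao)^\mu\omega}=\dist(w,\So).
\]
\end{definition}

A rule that expresses $\al$ as a power of $\delta$ presupposes a scale for $\al$. We use the usual one,
\begin{equation}\label{eq:scale}
\norm{\Bo_\al}=\Oh(\al^{-1/2})\qquad\text{as }\al\to0 .
\end{equation}
Since $\norm{\Bo_\al}^2\le\sup_\lambda\lambda g_\al(\lambda)^2\le K\sup|g_\al|$, this follows from the standard bound $\sup|g_\al|=\Oh(1/\al)$. That bound holds for Tikhonov regularization and truncated SVD, and it is assumed in \cite[Theorem~2.8]{nullspace}. Condition \eqref{eq:scale} is used without mention in \cite[Theorem~3.6]{regnet}. Remark~\ref{rem:scale} shows that stating it loses no generality.

\begin{theorem}[Convergence rate of RegNets]\label{thm:rate}
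Assume \eqref{eq:scale}, let $x\in\X$, and suppose that
\begin{enumerate}[label=\textup{(A\arabic*)},leftmargin=3.2em]
\item\label{a1} the parameter is chosen with $\al\asymp\delta^{2/(2\mu+1)}$;
\item\label{a2} $d_\al(x;\rho,\mu)=\Oh(\al^\mu)$ as $\al\to0$;
\item\label{a3} $\norm{\Bo_\al\Ao\No_\al(\Bo_\al\Ao x)}=\Oh(\al^\mu)$ as $\al\to0$;
\item\label{a4} the filter has qualification at least $\mu$.
\end{enumerate}
Then $\norm{\Ro_\al(y)-x}=\Oh(\delta^{2\mu/(2\mu+1)})$ as $\delta\to0$, uniformly over all $y$ satisfying \eqref{eq:ip}.
\end{theorem}

\begin{proof}
Write $a\approx b$ if $\norm{a-b}=\Oh(\al^\mu)$ uniformly in $y$. By \ref{a2} there are $s=s_\al\in\So$ with $s\approx w$. Then
\begin{equation}\label{eq:chain}
u\;\approx\;v\;\approx\;\To_\al w\;\approx\;\To_\al s\;\approx\;s\;\approx\;w .
\end{equation}
The first link holds because $\delta\norm{\Bo_\al}=\Oh(\al^{\mu+1/2}\al^{-1/2})$ by \ref{a1} and \eqref{eq:scale}. The second is \ref{a3}, as $v-\To_\al w=\To_\al\No_\al(v)$. The third follows from \eqref{eq:bdd}, and the fourth from \ref{a4} and \eqref{eq:qual}. Now \eqref{eq:key} gives $\Ro_\al(y)\approx x$, and $\al^\mu\asymp\delta^{2\mu/(2\mu+1)}$.
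\end{proof}

Applying this to each $x$ in a set $\M_{\rho,\mu}\subseteq\M$ on which \ref{a2} and \ref{a3} hold gives \cite[Theorem~3.6]{regnet}. If the bounds in \ref{a2} and \ref{a3} are uniform on that set, so is the conclusion. Summing the links of \eqref{eq:chain} reproduces the four error terms of \cite[Lemma~3.5]{regnet}, with a factor $1+K$ in front of $d_\al$.

\begin{remark}[The normalization is necessary]\label{rem:scale}
Take any filter satisfying \ref{a4}, and let $\No_\al=\No=0$, $x=0$ and $\delta=\al^{\mu+1/2}$. These networks are adapted, $x\in\M$, and \ref{a1}--\ref{a4} hold. The worst-case error equals $\delta\norm{\Bo_\al}$, which is $\Oh(\al^\mu)$ only if \eqref{eq:scale} holds. Hence the rate theorem fails for every such filter that violates \eqref{eq:scale}.

Such filters exist. Let $\Ao e_k=e_k/k$ on $\ell^2$, and let $g_\al(\lambda)=1/\lambda$ for $\lambda\ge\min\{\al,\al^2\}$ and $g_\al(\lambda)=0$ otherwise. Then \ref{a4} holds for every $\mu$ with $C=1$, but $\norm{\Bo_{1/k}}=k$.
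\end{remark}

\section{Special cases}\label{sec:special}

To evaluate \ref{a2} and \ref{a3} in examples, we first restate them in a form that does not involve the filter.

\subsection{Source sets of adapted networks}

\begin{theorem}[Source sets]\label{thm:source}
Let $(\No_\al)_{\al>0}$ be adapted and assume \ref{a4}. An element $x=z+\No(z)$ with $z\in\ker(\Ao)^\perp$ satisfies \ref{a2} and \ref{a3} if and only if
\begin{equation}\label{eq:source}
z\in\So\qquad\text{and}\qquad\norm{\No_\al(z)-\No(z)}=\Oh(\al^\mu)\quad\text{as }\al\to0 .
\end{equation}
\end{theorem}

\begin{proof}
The set $\So$ is the image of a weakly compact ball under a bounded linear operator, so it is closed. Since $w\to z$ by adaptedness, \ref{a2} forces $z\in\So$. We may therefore assume $z\in\So$ in both directions. Then $v=\To_\al z\approx z$ by \eqref{eq:qual}, and so
\[
w-z=\No(z)-\No_\al(v)\approx\No(z)-\No_\al(z).
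\]
Thus the second condition in \eqref{eq:source} means $w\approx z$.

If \ref{a2} and \ref{a3} hold, the last four links of \eqref{eq:chain}, which use neither \ref{a1} nor \eqref{eq:scale}, give $w\approx v\approx z$. Conversely, $w\approx z\in\So$ gives \ref{a2}. It also gives $\To_\al w\approx\To_\al z=v$, which is \ref{a3}.
\end{proof}

Conditions of the type \eqref{eq:source} are used as sufficient conditions for rates in \cite[Assumption~3.3 and Corollary~3.6]{boink}. Theorem~\ref{thm:source} shows that the hypotheses of \cite{regnet} amount to such conditions. In particular, they force the classical source condition on $z=\Ao^+\Ao x$.

\subsection{Classical filters and null space networks}

The constant family $\No_\al=\No$ is adapted by \eqref{eq:lim}, and the second condition in \eqref{eq:source} holds trivially. Hence Theorem~\ref{thm:rate} applies on $(\Id+\No)(\So)$, which is the source set of \cite[Theorem~2.8]{nullspace}. For $\No=0$ this is the classical source set $\So$.

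\subsection{Continued SVD and its Tikhonov analogue}

The continued SVD of \cite[Section~4.3]{regnet} combines truncated SVD with an adapted family of the form $\No_\al=(\Id-\To_\al)\Uo_\al$. An explicit description of its sets $\M_{\rho,\mu}$ is left open there. By Theorem~\ref{thm:source}, they are exactly the subsets of $\{z+\No(z)\mid z\text{ satisfies \eqref{eq:source}}\}$.

The same section asks for natural conditions that give \ref{a3} for Tikhonov regularization. Here is one, valid for any filter with \ref{a4}. Let $\Uo\colon\X\to\X$ be Lipschitz, let $\Po$ be the orthogonal projection onto $\ker(\Ao)$, and put $\No_\al=(\Id-\To_\al)\Uo$ and $\No=\Po\Uo$. Since $\To_\al\Po=0$,
\[
\No_\al(z)-\No(z)=(\Id-\To_\al)(\Id-\Po)\Uo(z).
\]
This tends to zero by \eqref{eq:lim}. The $\No_\al$ have a common Lipschitz constant by \eqref{eq:bdd}, and $\To_\al z\to z$ on $\ker(\Ao)^\perp$, so the family is adapted. Suppose that $z\in\So$ and $(\Id-\Po)\Uo(z)\in\ran((\Ao^*\Ao)^\mu)$. Then \eqref{eq:qual}, applied with a suitable radius, yields \eqref{eq:source}. So \ref{a2} and \ref{a3} hold at $x=z+\No(z)$. This covers Tikhonov regularization for $\mu\le1$.

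\section{Conclusion}\label{sec:concl}

The convergence theorem and the rate theorem for RegNets both follow from \eqref{eq:key}: in the first case $u$, $v$ and $w$ tend to the minimal norm solution, and in the second they are joined by \eqref{eq:chain}. The same chain shows that, for adapted networks, the rate hypotheses say that the minimal norm solution satisfies the classical source condition and that the networks converge at that point with order $\al^\mu$.

\end{document}
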